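\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{note}[lemma]{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\fr}{\mathrm f}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Gibbs states and replica-symmetry breaking\\ on the Nishimori line in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-range Gaussian mixed $p$-spin glasses on $\Z^d$ on the Nishimori line, assuming that they have no spin-flip symmetry except possibly the global one. At each point where the pressure is differentiable along the line, hence at all but countably many points, every translation-covariant Gibbs state is a mixture of the plus and minus states. There the overlap of the interaction terms concentrates exponentially, uniformly in the boundary conditions. At every other point the free state is a non-atomic mixture of pure states, whose self-overlap is strictly larger than their mutual overlap. We prove that such points exist in every dimension $d\ge3$: the nearest-neighbor $p$-spin model with $M$ Ising spins per site has a first-order transition on its Nishimori line, if $p$ is odd and large and $M$ is large enough given $p$. Replica symmetry can therefore be broken on the Nishimori line in the sense of pure states, although the variance of the overlap vanishes.
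\end{abstract}

\section{Introduction}
Nishimori's gauge theory \cite{N} gives exact information on spin glasses along one line of the phase diagram, in every dimension. Nishimori and Sherrington argued that replica-symmetry breaking (RSB) does not occur on this line \cite{NS}. The Gibbs measure there is a Bayesian posterior \cite{Iba}, and overlaps are known to concentrate for very general posteriors after a small random perturbation \cite{Mo,BP}; see \cite{EM} for related results on amenable graphs. For short-range mixed $p$-spin glasses, Itoi and Sakamoto \cite{IS} showed that the thermal variance of the overlap vanishes on the line. They combined this with the Aizenman-Contucci-Ghirlanda-Guerra (ACGG) identities to conclude that the overlap is self-averaging at almost all points. Departures from replica symmetry on the line have been discussed for correlated disorder \cite{N24} and for structured priors \cite{DB}.

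A vanishing variance does not tell us which Gibbs states exist. It also does not exclude a state composed of many pure states, each of weight zero. The mean field $p$-spin model with $p\ge3$ suggests where to look for such a state. Its Nishimori line crosses a first-order ferromagnetic transition at exactly the temperature where the paramagnet freezes into a glass \cite{GNS,Pei}. Krzakala and Zdeborov\'a \cite{KZ} argued that a first-order transition on the Nishimori line of a finite-dimensional model would realize the random first-order theory of the glass transition \cite{KTW}; see also \cite{CB}. To our knowledge, no such transition on the line has been established. Disorder rounds first-order transitions for $d\le2$ \cite{AW}. The standard proofs that coexistence survives for $d\ge3$ \cite{BK,DZ} use a symmetry exchanging the phases, and no symmetry exchanges a ferromagnet with a paramagnet.

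We prove three theorems. The first two hold for all finite-range models with independent Gaussian couplings and no spin-flip symmetry except possibly the global one. Theorem \ref{regular} determines all translation-covariant Gibbs states at points where the pressure is differentiable along the line. It is the counterpart of Lebowitz's theorem for ferromagnets \cite{Le}, and applies in particular to the Edwards-Anderson model. Theorem \ref{glass} shows that at any other point the free state has a non-atomic decomposition into pure states. Theorem \ref{exist} shows that such a point exists for every $d\ge3$ in a class of nearest-neighbor models with many spins per site. This class contains the $M$-$p$ model \cite{PPR,CFLPR} for large odd $p$ and large $M$.

The classification rests on a rigidity property: a configuration drawn from any covariant Gibbs state sees the couplings exactly as the all-plus configuration does. This is related to the single-replica equivalence of Newman, Read and Stein \cite{NRS}, which compares the pure states within one Gibbs state.

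The existence proof follows the picture of an order-disorder transition with large surface tension \cite{KS}, and the distinction between stable and unstable phases \cite{Za}. Fluctuations are controlled by the coarse-graining of Fisher, Fr\"ohlich and Spencer \cite{FFS}, applied to free energies as by Ding and Zhuang \cite{DZ}. The missing symmetry is replaced by two exact features of the Nishimori line. Ratios of partition functions are likelihood ratios, and mean free energies are supermodular functions of the domain.

\section{Mixed $p$-spin glasses on the Nishimori line}
\subsection{Definitions}
Each site $x\in\Z^d$ carries $M\ge1$ Ising spins $\sigma_{x,1},\dots,\sigma_{x,M}$. We identify a set of sites with the set of spin labels above it, and put $\Lambda_n:=[-n,n]^d\cap\Z^d$. For a finite set $X$ of labels, $\sigma_X$ is the product of the spins in $X$. The restriction of a configuration to a set $A$ of sites is $\sigma|_A$.

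Let $\cB$ be a translation-invariant collection of finite nonempty sets of labels, with a finite set $\cB_0$ of representatives modulo translations. The Hamiltonian is $-\sum_{X\in\cB}J_X\sigma_X$. The $J_X$ are independent Gaussian variables, with translation-invariant means $\mu_X$ and standard deviations $\Delta_X>0$. The models of \cite{IS} have $M=1$.

For fixed $(\Delta_X)$, the Nishimori line is given by $\mu_X=\beta\Delta_X^2$. With $t:=\beta^2>0$ and $w_X:=\Delta_X^2$, the dimensionless couplings on the line are
\begin{equation}
K_X:=\beta J_X=\sqrt{t_X}\,g_X+t_X,\qquad t_X:=t\,w_X,
\end{equation}
where the $g_X$ are independent standard Gaussian variables.

Let $\cG$ be the group generated by $\cB$ under symmetric difference. We assume throughout that one of the following holds.
\begin{itemize}
\item \emph{Asymmetric case:} $\cG$ consists of all finite sets of labels.
\item \emph{$\Z_2$-symmetric case:} $\cG$ consists of all finite sets of even cardinality.
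\end{itemize}

\paragraph{Examples}
The Edwards-Anderson model is $\Z_2$-symmetric, and remains so when even interactions are added. Any model with a random field on every spin is asymmetric.

\medskip
For finite $\Lambda$, let $\av{\cdot}^{\fr}_{\Lambda,K}$ be the Gibbs measure with the interactions $X\subset\Lambda$ only. Let $\av{\cdot}^{\zeta}_{\Lambda,K}$ be the Gibbs measure with boundary condition $\zeta$. The index $K$ is often omitted. Writing $K\zeta:=(K_X\zeta_X)_{X\in\cB}$, the gauge transformation gives, for a set $V$ of labels in $\Lambda$,
\begin{equation}
\av{\sigma_V}^{\fr}_{\Lambda,K}=\zeta_V\av{\sigma_V}^{\fr}_{\Lambda,K\zeta},\qquad
\av{\sigma_V}^{\zeta}_{\Lambda,K}=\zeta_V\av{\sigma_V}^{+}_{\Lambda,K\zeta}.
\label{gauge}
\end{equation}

A Gibbs state is a solution of the DLR equations, and it is \emph{pure} if it is extremal. We use the following standard fact \cite[Chapter 7]{Ge}. If $\rho$ is a Gibbs state for $K$, then for $\rho$-almost every $\zeta$ the limit
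\begin{equation}
\pi^{K,\zeta}:=\lim_{n\to\infty}\av{\cdot}^{\zeta}_{\Lambda_n,K}
\label{pure}
\end{equation}
exists and is pure, and $\rho=\int\pi^{K,\zeta}\rho(d\zeta)$ is the unique decomposition of $\rho$ into pure states.

A \emph{covariant Gibbs state} is a measurable map $K\mapsto\rho_K$ such that $\rho_K$ is almost surely a Gibbs state for $K$, and the joint law $\Prob(dK)\rho_K(d\sigma)$ is translation invariant. The barycenter of any translation-covariant metastate is an example.

The pressure is $\psi(t):=\lim_n|\Lambda_n|^{-1}\E\log Z_{\Lambda_n}$, where $Z_\Lambda$ is the partition function. We call $t$ \emph{regular} if $\psi$ is differentiable at $t$, and a \emph{first-order point} otherwise. Define the overlap of two replicas by
\begin{equation}
R_n:=r_n(\sigma^1\sigma^2),\qquad r_n(\sigma):=\frac1{|\Lambda_n|}\sum_{X\subset\Lambda_n}w_X\sigma_X .
\end{equation}
Let $\psi_2(\lambda)$ be the pressure of two replicas with the same couplings and the additional weight $e^{\lambda|\Lambda_n|R_n}$, as in \cite{vEG}. All these limits exist and are independent of the boundary conditions, by the usual decomposition into blocks.

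\subsection{Gibbs states at regular points}
Let $s$ be a uniformly random configuration independent of $K$, and put $Y:=Ks$. Given $s$, the variable $Y_X$ has density $e^{Y_Xs_X-t_X/2}$ with respect to the law $N(0,t_X)$. By Bayes' formula, conditional laws of $s$ are Gibbs measures with couplings $Y$. Hence (\ref{gauge}) gives
\begin{equation}
s_V\av{\sigma_V}^{\fr}_{\Lambda,K}=\E\big[s_V\mid (Y_X)_{X\subset\Lambda}\big],\qquad
s_V\av{\sigma_V}^{+}_{\Lambda,K}=\E\big[s_V\mid Y,\ s|_{\Lambda^c}\big].
\label{bayes}
\end{equation}
The first lemma collects standard consequences of this representation \cite{N,Iba,MNC}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For free or plus boundary conditions, $\E\av{\sigma_V}_\Lambda=\E\av{\sigma_V}_\Lambda^2$. This quantity is nondecreasing in each $t_X$. As a function of $\Lambda$, it is nondecreasing in the free case and nonincreasing in the plus case.
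\item[(b)] The limits $\av{\cdot}^{\fr}$ and $\av{\cdot}^{+}$ along $\Lambda_n$ exist almost surely and are covariant Gibbs states. The plus state is almost surely pure.
\item[(c)] Put $q^{\#}(t):=\sum_{X\in\cB_0}w_X\E\av{\sigma_X}^{\#}$ for $\#=\fr,+$, and $w:=\sum_{X\in\cB_0}w_X$. Then $\psi$ is convex, and
\[
2\psi'(t-)=w+q^{\fr}(t),\qquad 2\psi'(t+)=w+q^{+}(t).
\]
In particular, there are at most countably many first-order points.
\item[(d)] If $t$ is regular, then almost surely $\av{\sigma_V}^+=\av{\sigma_V}^{\fr}$ for all $V\in\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (\ref{bayes}), both expectations equal the squared $L^2$ norm of a conditional expectation of $s_V$. This norm increases with the conditioning. The variable $Y_X$ at a smaller $t_X$ can be generated from that at a larger $t_X$ by scaling and adding independent noise.

(b) The two sequences in (\ref{bayes}) are a martingale and a reverse martingale. Their limits do not depend on the exhausting sequence, which gives covariance. The law of $s$ given $Y$ is a Gibbs state for $Y$, so $\pi^{Y,s}$ is almost surely pure. By (\ref{gauge}), it is the gauge transform of $\av{\cdot}^+_K$.

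(c) Gaussian integration by parts and (a) give, for either boundary condition,
\begin{equation}
\frac{\partial}{\partial t_X}\E\log Z_\Lambda=\frac12\big(1+\E\av{\sigma_X}_\Lambda\big).
\label{deriv}
\end{equation}
Thus $\psi$ is convex, and both $(w+q^{\fr})/2$ and $(w+q^+)/2$ are subgradients. The function $q^{\fr}$ is an increasing limit of continuous nondecreasing functions, so it is left-continuous. Likewise $q^+$ is right-continuous. This identifies the two one-sided derivatives.

(d) The conditionings in (\ref{bayes}) are nested, so
\[
\E\big(\av{\sigma_X}^+-\av{\sigma_X}^{\fr}\big)^2=\E\av{\sigma_X}^+-\E\av{\sigma_X}^{\fr}.
\]
By (c), this vanishes for all $X\in\cB$ at a regular point. Let $h=(h_X)_{X\in\cB}$ have finite support. Whenever the limit states exist at $K$, they exist at $K+h$ and satisfy
\begin{equation}
\av{\,\cdot\,}^{\#}_{K+h}=\av{\,\cdot\;e^{\sum h_X\sigma_X}}^{\#}_K\Big/\av{e^{\sum h_X\sigma_X}}^{\#}_K .
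\label{tilt}
\end{equation}
The laws of $K$ and $K+h$ are equivalent. Hence, almost surely, the two functions $h\mapsto\log\av{e^{\sum h_X\sigma_X}}^{\#}_K$ have the same gradient at every rational $h$. They vanish at $h=0$, so they coincide. The two states therefore give the same joint law to $(\sigma_X)_{X\in\cB}$.
\end{proof}

The gauge identities refer to special boundary conditions. The next lemma transfers them to all covariant states.

\begin{lemma}\label{rigid}
Let $t>0$ be arbitrary, and let $\sigma$ be drawn from a covariant Gibbs state $\rho_K$. Then $K\sigma$ has the same law as $K$.
\end{lemma}

\begin{proof}
First draw $\sigma$ from $\av{\cdot}^{\fr}_{\Lambda_n,K}$. Given $(Y_X)_{X\subset\Lambda_n}$, the configuration $\sigma s$ is an independent copy of $s$ in $\Lambda_n$. So, on the interactions inside $\Lambda_n$, the family $K\sigma=Y\sigma s$ has the law of $Ys=K$.

Let $\phi$ be a bounded function of finitely many couplings, and let $a>0$. Average the translates of $\phi$ supported in $\Lambda_n$, evaluated at $K\sigma$. Let $A_n$ be the event that this average differs from $\E\phi(K)$ by more than $a$. The translates split into finitely many families of independent variables, so Hoeffding's inequality gives $\E\av{1_{A_n}}^{\fr}_{\Lambda_n}\le Ce^{-cn^d}$.

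Let $b_n$ be the sum of $|K_X|$ over all $X$ meeting both $\Lambda_n$ and its complement. For every $\zeta$,
\begin{equation}
\av{\cdot}^{\zeta}_{\Lambda_n}\le e^{2b_n}\av{\cdot}^{\fr}_{\Lambda_n}
\label{bc}
\end{equation}
as measures on the spins in $\Lambda_n$. The variable $b_n$ is independent of the couplings inside $\Lambda_n$, and $\E e^{2b_n}\le e^{Cn^{d-1}}$. The DLR equations now give $\E\rho_K(A_n)\to0$. By translation invariance, $\E\rho_K(\phi(K\sigma))=\E\phi(K)$.
\end{proof}

\begin{theorem}\label{regular}
Let $t$ be a regular point, and put $q:=q^{\fr}(t)=q^+(t)$.
\begin{enumerate}
\item[(a)] In the asymmetric case, $\av{\cdot}^+$ is the only covariant Gibbs state. In the $\Z_2$-symmetric case, the covariant Gibbs states are $\alpha\av{\cdot}^++(1-\alpha)\av{\cdot}^-$ with nonrandom $\alpha\in[0,1]$, where $\av{\cdot}^-$ is the flip of $\av{\cdot}^+$.
\item[(b)] The function $\psi_2$ is differentiable at $0$, with derivative $q$. The pressure is differentiable at this point also as a function of all means and standard deviations of $(K_X)_{X\in\cB_0}$, off the line.
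\item[(c)] For every $a>0$ there is $c>0$ such that, almost surely for all large $n$,
\[
\sup_{\zeta^1,\zeta^2}\ \av{1_{\{|R_n-q|>a\}}}^{\zeta^1,\zeta^2}_{\Lambda_n}\le e^{-c|\Lambda_n|},
\]
where the two replicas are independent and have boundary conditions $\zeta^1$ and $\zeta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Draw $\zeta$ from a covariant Gibbs state $\rho_K$. By Lemma \ref{rigid}, the almost sure identity of Lemma \ref{basic}(d) holds for the couplings $K\zeta$. Using (\ref{gauge}) twice, we get for all $V\in\cG$
\begin{equation}
\pi^{K,\zeta}(\sigma_V)=\zeta_V\av{\sigma_V}^+_{K\zeta}=\zeta_V\av{\sigma_V}^{\fr}_{K\zeta}
=\av{\sigma_V}^{\fr}_K=\av{\sigma_V}^+_K .
\label{ident}
\end{equation}
This settles the asymmetric case.

In the $\Z_2$-symmetric case, (\ref{ident}) says that $\pi^{K,\zeta}$ and its flip have the same sum as the plus and minus states. All four states are pure, so $\pi^{K,\zeta}$ is the plus or the minus state. Thus $\rho_K=\alpha(K)\av{\cdot}^++(1-\alpha(K))\av{\cdot}^-$. By ergodicity of $K$, these two states are almost surely equal or almost surely distinct. In the second case $\alpha(K)$ is translation invariant, hence constant.

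(b) Let $\phi$ be a linear combination of $\sigma^1_X\sigma^2_X$, $\sigma^1_X$ and $g_X\sigma^1_X$ for $X\in\cB_0$. Add $\lambda$ times the sum of its translates to the exponent of the two-replica Gibbs weight, and let $\Phi(\lambda)$ be the resulting pressure. By convexity, there are $\lambda_k\downarrow0$ and $n_k\to\infty$ such that the expected spatial average of $\phi$ in the free box $\Lambda_{n_k}$ at $\lambda_k$ has lower limit at least $\Phi'(0+)$.

Extend the spins by $+1$ outside the box, average the law of $(K,\sigma^1,\sigma^2)$ over translations by $\Lambda_{n_k}$, and take a weak limit point. The marginal of $K$ is fixed, which gives tightness and uniform integrability of $\phi$. The limit is translation invariant. It satisfies the DLR equations of two uncoupled replicas, since the kernels are local and continuous in $(K,\lambda)$. In particular, each replica is drawn from a covariant Gibbs state.

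Condition on $K$ and on the spins outside $\Lambda_n$, and let $n\to\infty$. By (\ref{ident}), the expectation of $\phi$ in the limit law equals $\E\av{\phi}^{\fr}$, computed with two independent replicas. Hence $\Phi'(0+)\le\E\av{\phi}^{\fr}$. The same argument for $-\phi$ gives $\Phi'(0-)\ge\E\av{\phi}^{\fr}$. So $\Phi$ is differentiable at $0$. This proves both claims, because a convex function with all partial derivatives at a point is differentiable there.

(c) By Gaussian concentration, for fixed $\lambda$ we have almost surely
\[
|\Lambda_n|^{-1}\log\av{e^{\lambda|\Lambda_n|R_n}}^{\fr}_{\Lambda_n}\longrightarrow\psi_2(\lambda)-\psi_2(0)=q\lambda+o(\lambda).
\]
Also $b_n/|\Lambda_n|\to0$ almost surely. Apply (\ref{bc}) and the exponential Chebyshev inequality, with a small $\lambda$ of each sign.
\end{proof}

\subsection{Replica-symmetry breaking at first-order points}

\begin{theorem}\label{glass}
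Let $t$ be a first-order point, so that $q^{\fr}<q^+$. Let $\av{\cdot}^{\fr}_K=\int\pi\,\nu_K(d\pi)$ be the decomposition of the free state into pure states.
\begin{enumerate}
\item[(a)] For two independent samples of the free state, $R_n\to q^{\fr}$ in $L^2$. For two independent samples of one pure state drawn from $\nu_K$, $R_n\to q^+$ in $L^2$.
\item[(b)] Almost surely, $\nu_K$ has no atoms.
\item[(c)] $\psi_2'(0-)\le q^{\fr}<q^+\le\psi_2'(0+)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first use the variance inequality of \cite{Ch,IS}. For $\#=\fr,+$, formula (\ref{tilt}) and integration by parts give
\[
\sqrt{t_{X'}}\,\E\av{\sigma_X;\sigma_{X'}}^{\#}=\E\, g_{X'}\av{\sigma_X}^{\#},
\]
where the semicolon denotes the covariance. Bessel's inequality yields $\sum_{X'}t_{X'}(\E\av{\sigma_X;\sigma_{X'}}^{\#})^2\le1$. By the Cauchy-Schwarz inequality, the expected thermal variance of $r_n$ is $O(|\Lambda_n|^{-1/2})$. The ergodic theorem gives $\av{r_n}^{\#}\to q^{\#}$. So $r_n\to q^{\#}$ in $L^2$ under $\E\av{\cdot}^{\#}$.

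Draw $\sigma^1$ from the free state, and put $K':=K\sigma^1$. By Lemma \ref{rigid}, $K'$ has the law of $K$. If $\sigma^2$ is an independent sample of the free state, then $\sigma^1\sigma^2$ has conditional law $\av{\cdot}^{\fr}_{K'}$ by (\ref{gauge}). If instead $\sigma^2$ is drawn from $\pi^{K,\sigma^1}$, then $\sigma^1\sigma^2$ has conditional law $\av{\cdot}^+_{K'}$. This proves (a).

(b) The measure $\E\sum_\pi\nu_K(\{\pi\})^2\,\pi\otimes\pi$ on pairs of configurations is dominated by each of the two laws in (a). Under this measure, $R_n$ converges both to $q^{\fr}$ and to $q^+$. So its total mass is zero.

(c) Jensen's inequality in free boxes and in plus boxes gives $\psi_2(\lambda)-\psi_2(0)\ge\lambda q^{\#}$ for all real $\lambda$ and both choices of $\#$.
\end{proof}

\begin{note}\label{low}
Aizenman and Wehr \cite{AW} proved that, for $d\le2$, the pressure of a finite-range model is differentiable with respect to the mean of a translation class of independent Gaussian couplings. Both $\E\av{\sigma_X}^{\fr}$ and $\E\av{\sigma_X}^+$ are subgradients with respect to this mean. Hence every point is regular for $d\le2$, and Theorem \ref{regular} holds on the whole line.
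\end{note}

\section{First-order points in three and more dimensions}
\subsection{Definitions}
From now on $d\ge3$. A \emph{nearest-neighbor model} has a collection $\cB_e$ of interactions for each edge $e=\{x,y\}$ of $\Z^d$, and no others. Each $X\in\cB_e$ is contained in $e$ and meets both $x$ and $y$. We require $\sum_{X\in\cB_e}w_X=2M$ for every edge, and put
\[
\xi_e(\sigma):=\frac1{2M}\sum_{X\in\cB_e}w_X\sigma_X,\qquad m_x:=\frac1M\sum_{a=1}^M\sigma_{x,a}.
\]
Let $0<\eta<1/2$. A site $x$ is \emph{high} if $m_x\ge1-2\eta$, and \emph{low} otherwise. The model is \emph{$\eta$-steep} if $\xi_e(\sigma)\le\eta$ whenever an end of $e$ is low.

\paragraph{Example}
In the $M$-$p$ model, $\cB_e$ consists of all sets of $p$ labels in $e$ that meet both ends, and all weights are equal. Let $p\ge3$ be odd and $M\ge p$. This model is asymmetric. Indeed, $\cG$ contains every pair of labels at one site, and $\cB$ contains sets with one label at $x$ and an even number at $y$.

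Comparing sampling with and without replacement gives, uniformly in $\sigma$ as $M\to\infty$,
\[
\xi_e(\sigma)=\frac{(m_x+m_y)^p-m_x^p-m_y^p}{2^p-2}+o(1).
\]
If one end is low, the fraction is at most $((2-2\eta)^p+2)/(2^p-2)$. So the model is $\eta$-steep for odd $p\ge p_0(\eta)$ and all sufficiently large $M$, with strict inequality. It remains so when other edge interactions of small total weight are mixed in.

\medskip
Below, $C$ and $c$ denote positive constants depending only on $d$. We take $t\in[t_0,1]$, where $t_0:=1/(4d)$. We fix $\delta>0$ small in terms of $d$, put $\varepsilon:=\delta/4$, and define $\eta$ by
\[
-\eta\log\eta-(1-\eta)\log(1-\eta)=\varepsilon .
\]
Then $\eta\le\varepsilon$, and a site has at most $e^{\varepsilon M}$ high configurations. The model is assumed $\eta$-steep, and $M$ is large in terms of $d$ and $\delta$. All estimates are uniform in $t$, in the volume and in the model.

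Define
\[
\ell_e(\sigma):=\sum_{X\in\cB_e}K_X\sigma_X-tM,\qquad a_e:=\ell_e(+).
\]
The $a_e$ are independent Gaussian variables with mean $tM$ and variance $2tM$. Steepness gives
\begin{equation}
\E e^{\ell_e(\sigma)}=e^{2tM\xi_e(\sigma)}\le e^{2\varepsilon M}\qquad\text{if an end of $e$ is low.}
\label{anneal}
\end{equation}

For a finite set $A$ of sites, $\cE(A)$ is the set of edges inside $A$, and $\partial A$ is the set of edges with exactly one end in $A$. Define
\begin{align*}
F^0(A)&:=\log\sum_{\sigma|_A}\exp\sum_{e\in\cE(A)}\ell_e(\sigma),\\
S(A)&:=\log\sum_{\sigma|_A}\exp\sum_{e}\big(\ell_e(\sigma)-a_e\big)\qquad(\sigma=+\text{ outside }A),\\
F^1(A)&:=S(A)+\sum_{e\in\cE(A)}a_e+\frac12\sum_{e\in\partial A}a_e .
\end{align*}
The difference $F^1-S$ is additive in $A$. Index $0$ refers to free and index $1$ to plus boundary conditions, and we write $\av{\cdot}^0_\Lambda$ and $\av{\cdot}^1_\Lambda$ accordingly. Put
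\[
f^i(A):=\E F^i(A),\qquad u^i_n:=f^i(\Lambda_n)/|\Lambda_n|.
\]
Note that $f^0(\{0\})=M\log2$ and $f^1(\{0\})=dtM+\E S(\{0\})\ge dtM$.

With $\mathsf H$ denoting Shannon entropy, we measure the order in a free box and the disorder in a plus box by
\[
\theta^0_n:=\max_{e\in\cE(\Lambda_n)}\E\av{\xi_e}^0_{\Lambda_n},\qquad
\theta^1_n:=\frac1M\max_{x\in\Lambda_n}\mathsf H\big(s|_{\{x\}}\,\big|\,Y,\ s|_{\Lambda_n^c}\big),
\]
where $\theta^0_0:=0$. Both are continuous in $t$ and nondecreasing in $n$. As in Lemma \ref{basic}(a), $\theta^0_n$ is nondecreasing in $t$ and $\theta^1_n$ is nonincreasing in $t$. We shall find one value of $t$ at which both are at most $\delta$ for every $n$.

\subsection{Mean free energies}
For disjoint finite sets $A$ and $B$, define the cost of cutting them apart by
\[
D^i(A,B):=F^i(A\cup B)-F^i(A)-F^i(B).
\]
Let $N(A,B)$ be the number of edges between $A$ and $B$.

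\begin{lemma}\label{cut}
For $i=0,1$ the function $f^i$ is supermodular, and $\E e^{-D^i(A,B)}=1$. In particular $\E D^i(A,B)\ge0$. If $A,B\subset\Lambda_n$, then
\[
\E D^i(A,B)\le M\theta^i_n\,N(A,B).
\]
\end{lemma}

\begin{proof}
Let $i=0$. For a set $\cE$ of edges, let $P_\cE$ be the density of the variables $Y_X$ on these edges. Let $Q_\cE$ be the product of the corresponding $N(0,t_X)$ densities. Gauge invariance gives
\[
F^0(A)=|A|M\log2+\log\frac{P_{\cE(A)}(Y)}{Q_{\cE(A)}(Y)}.
\]
The relative entropy of $P_\cE$ with respect to $Q_\cE$ is nondecreasing in $\cE$. It is also supermodular, because entropy is submodular. For any two sets, $\cE(A\cap A')=\cE(A)\cap\cE(A')$ and $\cE(A\cup A')\supset\cE(A)\cup\cE(A')$. So $f^0$ is supermodular.

If $\Gamma$ is the set of edges between $A$ and $B$, then $e^{-D^0}=P_{\cE(A)}P_{\cE(B)}Q_\Gamma/P_{\cE(A\cup B)}$, which has mean one. Now increase the parameters $t_X$ on $\Gamma$ linearly from zero to their actual values. By (\ref{deriv}) and Lemma \ref{basic}(a),
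\[
\E D^0(A,B)\le tM\sum_{e\in\Gamma}\E\av{\xi_e}^0_{\Lambda_n}.
\]

Let $i=1$. We have $S(A)=-\log\Prob(s|_A\mid Y,s|_{A^c})$, where the conditional law is evaluated at the actual configuration. Thus $\E S(A)=\mathsf H(s|_A\mid Y,s|_{A^c})$, which is supermodular. Write $\Prob'$ for the law given $Y$ and the restriction of $s$ to $(A\cup B)^c$. Then
\[
D^1(A,B)=\log\frac{\Prob'(s|_A,\,s|_B)}{\Prob'(s|_A)\,\Prob'(s|_B)}.
\]
So $\E e^{-D^1}=1$, and $\E D^1$ is a conditional mutual information. By the Markov property of $\Prob'$, it is at most the conditional entropy of the sites of $A$ adjacent to $B$. Each of these contributes at most $M\theta^1_n$.
\end{proof}

Every lattice line that meets a finite set $B$ contains two edges of $\partial B$. Hence
\begin{equation}
2d\,|B|\le L\,|\partial B|\qquad\text{if $B$ lies in a cube with $L$ sites on each side.}
\label{iso}
\end{equation}

\begin{lemma}\label{linear}
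For $i=0,1$ and every $B\subset\Lambda_n$,
\[
\big|f^i(B)-u^i_n|B|\big|\le2M\theta^i_n\,|\partial B|.
\]
\end{lemma}

\begin{proof}
Write $f=f^i$, $\theta=M\theta_n^i$, $\Lambda=\Lambda_n$ and $L=2n+1$. Enumerate $\Lambda$ as $x_1,x_2,\dots$, and define an additive set function $\varphi$ by
\[
\varphi(\{x_k\}):=f(\{x_1,\dots,x_k\})-f(\{x_1,\dots,x_{k-1}\}).
\]
Supermodularity gives $f(A)\le\varphi(A)$ for $A\subset\Lambda$, with equality for $A=\Lambda$. Apply this also to $\Lambda\setminus A$, and use Lemma \ref{cut}. We obtain
\begin{equation}
\varphi(A)-\theta N(A,\Lambda\setminus A)\le f(A)\le\varphi(A).
\label{greedy}
\end{equation}

Identify $\Lambda$ with the torus of side $L$, and let $B_z\subset\Lambda$ be the translate of $B$ by $z$ on this torus. Then $N(B_z,\Lambda\setminus B_z)\le|\partial B|$, and the average of $\varphi(B_z)$ over $z$ is $u_n^i|B|$.

The set $B_z$ is obtained by cutting $B$ along at most $d$ hyperplanes and translating the pieces in $\Z^d$. Let $N_z$ be the number of edges cut. Its average over $z$ is $|\cE(B)|/L$, which is at most $|\partial B|/2$ by (\ref{iso}). New edges between the translated pieces come from pairs of sites of $B$ on opposite faces of $\Lambda$, so there are at most $|\partial B|/2$ of them. Lemma \ref{cut} and translation invariance give
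\[
-\theta|\partial B|/2\le f(B)-f(B_z)\le\theta N_z .
\]
Combine this with (\ref{greedy}) for $A=B_z$, and average over $z$.
\end{proof}

\subsection{Fluctuations of free energies}
Let $\cC_x$ be the family of finite connected sets of sites that contain $x$ and have connected complement. The next lemma is the coarse-graining estimate of \cite{FFS}, in the form used in \cite{DZ}. It is the only step that fails for $d=2$.

\begin{lemma}\label{chain}
At most $e^{Cb}$ sets $B\in\cC_x$ have $|\partial B|=b$. Suppose that random variables $G_A$, indexed by finite sets of sites, satisfy $G_\emptyset=0$ and
\[
\Prob(|G_A-G_{A'}|\ge r)\le2e^{-r^2/|A\triangle A'|}\qquad(r>0).
\]
Then the probability that $|G_B|>\kappa|\partial B|$ for some $B\in\cC_x$ is bounded by a function of $d$ and $\kappa$ that tends to $0$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Let $|\partial B|=b$. Let $B_k$ be the union of the dyadic cubes of side $2^k$ that are at least half filled by $B$, so that $B_0=B$. In a box $T$ with sides at most $2^{k+1}$, the discrete Poincar\'e inequality gives
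\[
\min\big(|T\cap B|,\,|T\setminus B|\big)\le C2^k\,|\partial B\cap\cE(T)|.
\]
Applied to single cubes, this yields $|B\triangle B_k|\le C2^kb$. Now take two adjacent cubes of which exactly one lies in $B_k$. The inequality shows that their union contains at least $c2^{k(d-1)}$ edges of $\partial B$. So there are at most $m_k:=Cb\,2^{-k(d-1)}$ such pairs. These pairs determine $B_k$, and $B_k=\emptyset$ if $m_k<1$.

The set $\partial B$ is a minimal cut set. It is therefore connected, when edges on a common plaquette are regarded as adjacent \cite{Ti}. It also lies within distance $Cb$ of $x$. Choose an edge of $\partial B$ in each of the above pairs, and order the chosen edges along a tour of a spanning tree of $\partial B$. Starting from $x$, the successive displacements have total length at most $Cb$. For $m=\lfloor m_k\rfloor\ge1$, the number of possible $B_k$ is thus at most
\[
C^{m}\binom{\lceil Cb\rceil+dm}{dm}\le\exp\big(C(k+1)\,b\,2^{-k(d-1)}\big).
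\]
The case $k=0$ is the first claim.

If $|G_B|>\kappa b$, then $|G_{B_k}-G_{B_{k+1}}|>\kappa b\,2^{-k/4}/7$ for some $k$ with $m_k\ge1$. For fixed $b$ and $k$, a union bound shows that this has probability at most
\[
2\exp\big(C(k+1)\,b\,2^{-k(d-1)}-c\kappa^2b\,2^{-3k/2}\big).
\]
Since $d\ge3$, the second term dominates for large $\kappa$, and $2^k\le Cb^{1/2}$. The bound is then at most $2\exp(-c\kappa^2b^{1/4})$. Sum over $k\le C\log b$ and over $b$.
\end{proof}

Let $B^\circ$ be the set of sites of $B$ all of whose neighbors lie in $B$. Then $|B\setminus B^\circ|\le|\partial B|$ and $|\partial B^\circ|\le2d|\partial B|$. Moreover, $B\subset\Lambda_{n+1}$ implies $B^\circ\subset\Lambda_n$.

\begin{lemma}\label{fluct}
Fix $n\ge0$ and $x\in\Lambda_{n+1}$. With probability tending to one as $M\to\infty$, uniformly in $n$ and $x$, the following bounds hold for $i=0,1$ and all $B\in\cC_x$ contained in $\Lambda_{n+1}$:
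\begin{align}
F^i(B^\circ)&\le f^i(\Lambda_n)-f^i(\Lambda_n\setminus B^\circ)+3\varepsilon M|\partial B|,\label{upper}\\
F^i(\Lambda_{n+1})-F^i(\Lambda_{n+1}\setminus B)&\ge f^i(B)-4\varepsilon M|\partial B|.\label{lower}
\end{align}
\end{lemma}

\begin{proof}
Omit the index $i$. Let $\omega_y$ consist of the variables $g_X$ on the $d$ edges leaving $y$ in the positive directions. Let $\E_A$ be the conditional expectation given $(\omega_y)_{y\in A}$. If $\Phi$ is any of the variables $F(\cdot)$, then $|\partial\Phi/\partial g_X|\le\frac32\sqrt{t_X}$, so $|\nabla_{\omega_y}\Phi|^2\le CM$. Gaussian concentration, applied conditionally to $\E_{A\cup A'}\Phi-\E_A\Phi$ and to $\E_{A\cup A'}\Phi-\E_{A'}\Phi$, gives
\begin{equation}
\Prob\big(|\E_A\Phi-\E_{A'}\Phi|\ge r\big)\le2\exp\Big(-\frac{c\,r^2}{M|A\triangle A'|}\Big).
\label{conc}
\end{equation}
In $|A\triangle A'|$ we need only count the sites on which $\Phi$ depends.

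The variable $F(B^\circ)$ depends only on $(\omega_y)_{y\in B}$. The definition of $D$ therefore gives
\begin{align*}
F(B^\circ)&=\E_BF(\Lambda_n)-\E_BF(\Lambda_n\setminus B^\circ)-\E_BD(B^\circ,\Lambda_n\setminus B^\circ),\\
\E_{B^c}F(\Lambda_{n+1})&=\E_{B^c}F(\Lambda_{n+1}\setminus B)+\E_{B^c}F(B)+\E_{B^c}D(B,\Lambda_{n+1}\setminus B).
\end{align*}
We estimate the terms in three groups.

First, consider the two processes
\[
A\mapsto\E_AF(\Lambda_n)-f(\Lambda_n),\qquad A\mapsto F(\Lambda_{n+1})-\E_{A^c}F(\Lambda_{n+1}).
\]
After division by $C\sqrt M$, they satisfy the hypothesis of Lemma \ref{chain}. Take $\kappa=\varepsilon\sqrt M/C$. With probability tending to one, both are bounded in absolute value by $\varepsilon M|\partial B|$ at every $B\in\cC_x$.

Second, consider the three differences
\[
\E_BF(\Lambda_n\setminus B^\circ)-f(\Lambda_n\setminus B^\circ),\quad
\E_{B^c}F(\Lambda_{n+1}\setminus B)-F(\Lambda_{n+1}\setminus B),\quad
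\E_{B^c}F(B)-f(B).
\]
For each of them, at most $C|\partial B|$ sites count in (\ref{conc}). So each exceeds $\varepsilon M|\partial B|$ in absolute value with probability at most $2e^{-c\varepsilon^2M|\partial B|}$.

Third, Lemma \ref{cut} and Jensen's inequality give $\E\exp(-\E_AD)\le1$ for any $A$. So each of the two terms containing $D$ is below $-\varepsilon M|\partial B|$ with probability at most $e^{-\varepsilon M|\partial B|}$.

By the first claim of Lemma \ref{chain}, the sum of the last two kinds of probabilities over $B\in\cC_x$ tends to zero. Substitution proves the lemma.
\end{proof}

\subsection{Coexistence of two phases}
For free boundary conditions, call a site \emph{wrong} if it is high. For plus boundary conditions, call it \emph{wrong} if it is low. Given $B\subset\Lambda_{n+1}$, let $\cA_B$ be the event that all sites of $B\setminus B^\circ$ are wrong, and no site of $\Lambda_{n+1}\setminus B$ adjacent to $B$ is wrong.

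If $x\in\Lambda_{n+1}$ is wrong, then $\cA_B$ occurs for some $B\in\cC_x$ contained in $\Lambda_{n+1}$. To obtain $B$, take the connected cluster of wrong sites containing $x$ and fill its holes.

\begin{lemma}\label{peierls}
Let $\{i,j\}=\{0,1\}$, $\Lambda:=\Lambda_{n+1}$ and $\emptyset\ne B\subset\Lambda$. With probability at least $1-Ce^{-c\varepsilon^2M|\partial B|}$,
\[
\log\av{1_{\cA_B}}^i_\Lambda\le F^j(B^\circ)+f^j(\{0\})\,|B\setminus B^\circ|-\big[F^i(\Lambda)-F^i(\Lambda\setminus B)\big]-\Big(\frac t2-C\varepsilon\Big)M|\partial B|.
\]
\end{lemma}

\begin{proof}
Write $U\lesssim U'$ if $U\le e^{C\varepsilon M|\partial B|}U'$ outside an event of probability at most $Ce^{-\varepsilon M|\partial B|}$.

We first show that high sites can be replaced by all-plus sites. For a finite set $\cE$ of edges, a finite set $A$ of sites and a configuration $\zeta$ outside $A$, put
\[
W(\zeta):=\sum_{\sigma|_A}\exp\sum_{e\in\cE}\ell_e(\sigma|_A,\zeta).
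\]
Then
\begin{equation}
\E\big[W(\zeta)/W(+)\big]=1.
\label{ratio}
\end{equation}
Indeed, the ratio is invariant under gauge transformations supported in $A$. After a uniformly random such transformation, the couplings on $\cE$ have density $2^{-M|A|}W(+)\,Q_\cE$. Also $2^{-M|A|}W(\zeta)\,Q_\cE$ integrates to one. This proves (\ref{ratio}).

Suppose that $\zeta$ ranges over the high configurations on a set of at most $|\partial B|$ sites, and is $+$ elsewhere. There are at most $e^{\varepsilon M|\partial B|}$ such $\zeta$. Markov's inequality and (\ref{ratio}) give
\begin{equation}
\sum_\zeta W(\zeta)\lesssim W(+).
\label{high}
\end{equation}

\emph{Case $i=0$.} On $\cA_B$, every edge between $B$ and $\Lambda\setminus B$ has a low end. Condition on the couplings of the other edges, and use (\ref{anneal}) and Markov's inequality. Then apply (\ref{high}) to the sites of $B\setminus B^\circ$. This gives
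\begin{align*}
e^{F^0(\Lambda)}\av{1_{\cA_B}}^0_\Lambda
&\lesssim e^{F^0(\Lambda\setminus B)}\sum_{\sigma|_B:\ B\setminus B^\circ\text{ high}}\exp\sum_{e\in\cE(B)}\ell_e(\sigma)\\
&\lesssim\exp\Big(F^0(\Lambda\setminus B)+S(B^\circ)+\sum_{e\in\cE(B)}a_e\Big).
\end{align*}
By the definition of $F^1$,
\[
S(B^\circ)+\sum_{e\in\cE(B)}a_e=F^1(B^\circ)+\frac12\sum_{y\in B\setminus B^\circ}\sum_{e\ni y}a_e-\frac12\sum_{e\in\partial B}a_e .
\]
The last two terms form a Gaussian variable of mean $dtM|B\setminus B^\circ|-tM|\partial B|/2$ and variance at most $CM|\partial B|$. It exceeds its mean by $\varepsilon M|\partial B|$ with probability at most $e^{-c\varepsilon^2M|\partial B|}$. Since $dtM\le f^1(\{0\})$, the claim follows.

\emph{Case $i=1$.} An edge meeting $B$ either lies in $\cE(B^\circ)$ or has an end in $B\setminus B^\circ$. There are at most $2d|\partial B|$ edges of the second kind, and on $\cA_B$ each has a low end. Condition on the other couplings, and use (\ref{anneal}) and Markov's inequality. We obtain
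\[
\exp\Big(S(\Lambda)+\sum_{e\cap B\ne\emptyset}a_e\Big)\av{1_{\cA_B}}^1_\Lambda
\lesssim2^{M|B\setminus B^\circ|}\,e^{F^0(B^\circ)}\ {\sum_{\sigma|_{\Lambda\setminus B}}}'\exp\sum_{e\cap B=\emptyset}\big(\ell_e(\sigma)-a_e\big).
\]
The prime means that the sites adjacent to $B$ are high, and $\sigma=+$ outside $\Lambda$. By (\ref{high}) we may set these adjacent sites to $+$. The remaining sum is part of the sum defining $e^{S(\Lambda\setminus B)}$. Finally,
\[
S(\Lambda)-S(\Lambda\setminus B)+\sum_{e\cap B\ne\emptyset}a_e=F^1(\Lambda)-F^1(\Lambda\setminus B)+\frac12\sum_{e\in\partial B}a_e .
\]
The same Gaussian tail bound and $f^0(\{0\})=M\log2$ complete the proof.
\end{proof}

The next lemma is the step from one scale to the next. If both phases persist in $\Lambda_n$, then the one with the larger pressure persists in $\Lambda_{n+1}$.

\begin{lemma}\label{step}
Let $n\ge0$ and $\{i,j\}=\{0,1\}$. Suppose that
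\[
\theta^0_n\le\delta,\qquad\theta^1_n\le\delta,\qquad u^j_n-u^i_n\le\frac{8d\,\delta M}{2n+1}.
\]
Then $\E\av{1_{\{x\text{ is wrong}\}}}^i_{\Lambda_{n+1}}\le\varepsilon$ for all $x\in\Lambda_{n+1}$, and $\theta^i_{n+1}<\delta$.
\end{lemma}

\begin{proof}
With probability tending to one as $M\to\infty$, the bounds of Lemmas \ref{fluct} and \ref{peierls} hold for all $B\in\cC_x$ contained in $\Lambda_{n+1}$. We work on this event.

By Lemma \ref{cut}, we have $f^j(\{0\})\le u^j_n$ and
\[
f^j(\Lambda_n)-f^j(\Lambda_n\setminus B^\circ)\le f^j(B^\circ)+\delta M|\partial B^\circ|.
\]
So (\ref{upper}) and Lemma \ref{linear} give
\[
F^j(B^\circ)+f^j(\{0\})|B\setminus B^\circ|\le u^j_n|B|+C\delta M|\partial B|.
\]
Lemma \ref{cut} also gives $f^i(B)\ge f^i(B^\circ)+f^i(\{0\})|B\setminus B^\circ|$. Apply Lemma \ref{linear} to $B^\circ$ and to $\{0\}$. Then (\ref{lower}) yields
\[
F^i(\Lambda_{n+1})-F^i(\Lambda_{n+1}\setminus B)\ge u^i_n|B|-C\delta M|\partial B|.
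\]
By (\ref{iso}) with $L=2n+3$, we have $(u^j_n-u^i_n)|B|\le12\delta M|\partial B|$. For $\delta$ small in terms of $d$, Lemma \ref{peierls} now gives
\[
\av{1_{\cA_B}}^i_{\Lambda_{n+1}}\le e^{-(t/2-C\delta)M|\partial B|}\le e^{-t_0M|\partial B|/4}.
\]
The sum over $B\in\cC_x$ tends to zero as $M\to\infty$. This proves the first claim.

For $i=0$, steepness then gives $\theta^0_{n+1}\le\eta+\varepsilon<\delta$.

For $i=1$, draw $\sigma$ from $\av{\cdot}^1_{\Lambda_{n+1}}$. Given $Y$ and $s$ outside $\Lambda_{n+1}$, the configuration $\sigma s$ is an independent copy of $s$. Conditioning also on this copy does not change the entropy in the definition of $\theta^1_{n+1}$. That entropy is therefore at most
\[
\mathsf H(\sigma|_{\{x\}})\le\log2+\varepsilon M+\Prob(x\text{ is low})\,M\log2 .
\]
This is less than $\delta M$ for large $M$.
\end{proof}

Define the magnetizations $m^{\fr}(t):=\E\av{m_0}^{\fr}$ and $m^+(t):=\E\av{m_0}^+$.

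\begin{theorem}\label{exist}
Let $d\ge3$ and $0<\gamma<1/2$. There are $\eta>0$ and $M_0$ with the following property. Every asymmetric $\eta$-steep nearest-neighbor model with $M\ge M_0$ has a first-order point $t_*\in[1/(4d),1]$, at which
\[
m^{\fr}(t_*)\le\gamma,\qquad m^+(t_*)\ge1-\gamma .
\]
At $t_*$ the free state is almost surely a non-atomic mixture of pure states. These conclusions hold in particular for the $M$-$p$ model with odd $p\ge p_0(d,\gamma)$ and $M\ge M_1(d,\gamma,p)$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of $t_*$.} Put
\[
I_n:=\{t\in[t_0,1]:\ \theta^0_n(t)\le\delta,\ \theta^1_n(t)\le\delta\}.
\]
These are nested compact intervals. We show by induction that they are nonempty.

For $n=0$ and $t=1$, the probability that the origin is low in the plus box is at most
\[
\exp\Big(-\sum_{e\ni0}a_e\Big)\sum_{\sigma|_{\{0\}}\text{ low}}\exp\sum_{e\ni0}\ell_e(\sigma).
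\]
The last sum has mean at most $2^Me^{4d\varepsilon M}$, while $\sum_{e\ni0}a_e$ has mean $2dM$ and variance $4dM$. So the expected probability tends to zero as $M\to\infty$. As in the proof of Lemma \ref{step}, $\theta^1_0(1)<\delta$. Hence $1\in I_0$.

Suppose that $I_n=[t_-,t_+]$ is nonempty. We claim that $u^1_n<u^0_n$ at $t_-$. If $t_->t_0$, then $\theta^1_n(t_-)=\delta$ by continuity and monotonicity. So $\theta^1_{n+1}(t_-)\ge\delta$, and Lemma \ref{step} excludes $u^1_n\ge u^0_n$. If $t_-=t_0$, then Lemma \ref{linear} and $\E S(\{0\})\le M\theta^1_n$ give
\[
u^1_n\le\tfrac14M+(4d+1)\delta M<M\log2\le u^0_n .
\]
In the same way, $u^0_n<u^1_n$ at $t_+$. If $t_+<1$, this follows from $\theta^0_n(t_+)=\delta$ and Lemma \ref{step}. If $t_+=1$, it follows from
\[
u^0_n\le M\log2+4d\delta M<dM\le u^1_n .
\]

By continuity, $u^0_n=u^1_n$ at some $t\in I_n$. Lemma \ref{step} applies there with both values of $i$, so this $t$ belongs to $I_{n+1}$. This completes the induction. Choose $t_*\in\bigcap_nI_n$.

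\emph{Step 2: both phases persist at $t_*$.} For $k\ge n$, apply Lemma \ref{linear} in $\Lambda_k$ to $B=\Lambda_n$. It gives $|u^i_n-u^i_k|\le4d\delta M/(2n+1)$. The pressure does not depend on the boundary condition, so $u^0_k-u^1_k\to0$ as $k\to\infty$. Therefore
\[
|u^0_n-u^1_n|\le\frac{8d\,\delta M}{2n+1}\qquad\text{for all }n.
\]
Lemma \ref{step} thus applies at $t_*$ for both $i$ and all $n$. Letting $n\to\infty$, we find
\begin{equation}
\E\av{1_{\{0\text{ is high}\}}}^{\fr}\le\varepsilon,\qquad\E\av{1_{\{0\text{ is low}\}}}^+\le\varepsilon .
\label{coex}
\end{equation}
So the free and plus states differ. The model is asymmetric, and hence $t_*$ is a first-order point by Lemma \ref{basic}(d). Theorem \ref{glass} gives the non-atomic decomposition.

\emph{Step 3: the magnetizations.} By (\ref{coex}), $m^+(t_*)\ge1-2\eta-2\varepsilon$.

Put $a:=\sqrt{(8d+6)\varepsilon}$, and let $\cA$ be the event that the origin is low and $m_0\ge a$. At most $2^Me^{-Ma^2/2}$ configurations at the origin have $m_0\ge a$. Use (\ref{anneal}) on the edges at the origin, and use Lemma \ref{cut} for $D^0(\{0\},\Lambda_n\setminus\{0\})$. By Markov's inequality, with probability at least $1-2e^{-\varepsilon M}$ both of the following hold:
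\[
e^{F^0(\Lambda_n)}\av{1_\cA}^0_{\Lambda_n}\le2^Me^{(4d+1)\varepsilon M-Ma^2/2}e^{F^0(\Lambda_n\setminus\{0\})},\qquad
e^{F^0(\Lambda_n)}\ge2^Me^{-\varepsilon M}e^{F^0(\Lambda_n\setminus\{0\})}.
\]
Hence $\E\av{1_\cA}^{\fr}\le3e^{-\varepsilon M}$. With (\ref{coex}), this gives $m^{\fr}(t_*)\le a+\varepsilon+3e^{-\varepsilon M}$.

The stated bounds follow by taking $\delta$ small also in terms of $\gamma$, and then $M$ large. The claim for the $M$-$p$ model follows from the Example in Section 3.1.
\end{proof}

\begin{note}
The functions $m^{\fr}$ and $m^+$ are nondecreasing, and they agree at regular points, which are dense. So both are at most $\gamma$ for $t<t_*$, and both are at least $1-\gamma$ for $t>t_*$. The transition has no latent heat, since all covariant Gibbs states have the same energy by Lemma \ref{rigid}.
\end{note}

\section{Conclusions and discussions}
For the finite-range Gaussian models of Section 2, Theorems \ref{regular} and \ref{glass} give a dichotomy at every point of the Nishimori line.

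At a regular point, the only covariant Gibbs states are mixtures of the plus and minus states, and no boundary condition can change the limiting overlap of the interaction terms. The pressure is also differentiable across the line. The usual derivation of the ACGG identities needs this differentiability, and convexity alone does not provide it on a set of measure zero such as the Nishimori line. Theorem \ref{regular}(b) therefore supplies this ingredient of the argument in \cite{IS}, apart from countably many points on each line.

At a first-order point, the free state is composed of uncountably many pure states. By (\ref{gauge}) and Lemma \ref{rigid}, a typical one is the ferromagnetic plus state of a gauge-equivalent sample. Two independent replicas almost surely lie in different pure states. Their overlap thus has the single value $q^{\fr}$, while the self-overlap has the larger value $q^+$. This is the structure of one-step RSB with Parisi parameter equal to one, which the mean field $p$-spin model has at its Kauzmann point. The variance of the overlap cannot detect it. Theorem \ref{exist} shows that it occurs with independent Gaussian couplings in every dimension $d\ge3$, as the scenario of \cite{KZ} requires. By Note \ref{low}, it cannot occur for $d\le2$.

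Our examples need many spins per site and interactions of high order. We have not decided whether first-order points occur for $M=1$, for small $p$, or for the Edwards-Anderson model in $d\ge3$. The classification concerns covariant states, so it does not exclude states with an interface. In the $\Z_2$-symmetric case, it also does not determine the law of the site overlap in a finite box at zero field.

\end{document}
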